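# Learning Good Edit Similarities without Fixing the Edit Script

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit costs are hard to learn because the optimal edit script changes with them. Existing guarantees for $(\epsilon,\gamma,\tau)$-good edit similarities avoid this difficulty by freezing the script and relaxing the goodness criterion. We study the unrelaxed problem, for arbitrary nonnegative costs and strings of length at most $W$ over $A$ letters. For each fixed alphabet, goodness can be optimized globally, to any additive accuracy, in polynomial time. When some edit similarity is $(0,\gamma,\tau)$-good and unlabeled strings are available, the number of labels needed for error $\epsilon$ and confidence $1-\delta$ is
$$\Theta\Big(\frac1\epsilon\Big(A^2\ln\frac{\ln W}{\gamma}+\frac{\ln(2/\tau)}{\gamma^2}+\ln\frac1\delta\Big)\Big).$$
The lower bound assumes $A\ge4$, sufficiently small $\epsilon,\delta,\gamma,\tau$, and $W\ge A^2\gamma^{-3}\ln(1/\tau)$. We also determine how much the script can vary. For every fixed $A\ge2$, the worst-case number of scripts needed to cover all cost matrices for one pair of strings is $\Theta(W^{d(d-1)/(d+1)})$, where $d=A^2$. This matches an upper bound of Pachter and Sturmfels that, to our knowledge, was known to be tight for alignments only with two parameters.

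**Keywords:** Edit Similarity Learning, Good Similarity Functions, Parametric Alignment.

## 1 Introduction

A classifier that compares strings by edit distance is only as accurate as its edit costs allow. These costs are therefore often learned from data, typically by Expectation-Maximization [3, 4] or gradient descent [5]. Such methods may stop at local optima, and they do not say how many examples are needed to obtain a useful similarity.

The theory of $(\epsilon,\gamma,\tau)$-good similarity functions [6] makes "useful" precise. Bellet, Habrard and Sebban [1, 2] built on it to design *GESL*, a convex method for learning edit costs with a generalization bound. They identified three obstacles: the optimal script depends on the costs, the goodness criterion is nonconvex, and the reasonable points are unknown. *GESL* goes around them by applying the costs to the Levenshtein script and optimizing a stricter criterion on preselected pairs.

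In this article, we keep all three difficulties and determine what they cost. Let $A$ be the size of the alphabet and $W$ the maximal length of a string.

- **Optimization.** For each fixed alphabet, the goodness of the true edit similarity can be optimized to any additive accuracy in polynomial time (Theorem 1). For $A\ge4$ and long enough strings, statistical query algorithms cannot avoid the factor $(\ln W)^{\Theta(A^2)}$ in this running time (Theorem 4).
- **Generalization.** For $A\ge4$ and $W$ above an absolute constant, we determine the fat-shattering dimension at every margin up to $1/2$. It ranges from $\Theta(A^2\ln\ln W)$ to $\Theta(A^2\ln W)$ (Theorem 2). Under the conditions given in the abstract, we obtain the optimal number of labels in all parameters (Theorem 3).
- **Scripts.** For every fixed alphabet with $A\ge2$ and every rational linear family of costs containing the Levenshtein matrix, we find the exact order of the number of optimal scripts (Theorem 5).

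The upper bounds combine standard tools. Most of the work lies in the lower bounds, which rest on two constructions. The first makes an edit distance evaluate any $(\min,+)$ formula in its own costs. The second makes the optimal script switch along any prescribed integer hyperplane, using strings of linear length and no spare letter.

Section 2 gives notations and earlier work. Section 3 treats learning, and Section 4 counts scripts. Section 5 lists the questions left open. The lemmas are proven in the appendices.

## 2 Notations and Related Work

Strings have length at most $W\ge3$ over an alphabet $\Sigma$ of size $A$. A *task* is a distribution $P$ of examples $z=(x,\ell)$ with $\ell\in\{-1,1\}$. We write $[c]_+=\max(0,c)$. Running times count arithmetic operations and exponentials at unit cost. Hidden constants are absolute, except in Section 4 and its proofs.

### 2.1 Learning with Good Similarity Functions

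**Definition 1 (Balcan et al. [6]).** *A similarity $K$ with values in $[-1,1]$ is $(\epsilon,\gamma,\tau)$-good for $P$ if there is a randomized indicator $R$ of "reasonable" examples such that $\Pr[R(z')]\ge\tau$ and*
$$\mathbf E_z[1-\ell g(x)/\gamma]_+\le\epsilon,\qquad\text{where } g(x)=\mathbf E_{z'}[\ell'K(x,x')\mid R(z')].$$

We let $R$ see the label, which makes no difference when labels are determined by strings. A good similarity yields an accurate linear separator on the similarities to randomly drawn landmarks [6].

### 2.2 String Edit Similarity Learning

A *cost matrix* $C$ is nonnegative, has zero diagonal, and is indexed by $\Sigma\cup\{\varnothing\}$, where $\varnothing$ is the empty symbol. It has $D=A(A+1)$ free entries.

**Definition 2.** *A script $\pi$ reads $x$ and writes $x'$ from left to right, using matches and three kinds of operations: substitutions, deletions and insertions. Let $\#(\pi)$ be the matrix counting its operations. The edit distance and the edit similarity are*
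$$e_C(x,x')=\min_\pi\langle C,\#(\pi)\rangle,\qquad K_C(x,x')=2e^{-e_C(x,x')}-1.$$

The exponential form comes from [1], where the minimum is replaced by one fixed script. The deviation bound of [1] does not involve $A$, and its leading term grows as $W^2/(\beta\sqrt n)$ for $n$ examples and regularization $\beta$. Paaßen et al. [7] observed, for trees, that improving a fixed-script loss can worsen the loss of the true distance.

Balcan et al. [8] bound the pseudo-dimension of a related class, namely the quality of the alignment returned under given parameters. Their bound is nearly linear in $W$ for general features, and is $\Theta(\ln W)$ for the three-parameter affine-gap model. Margins are not considered there.

### 2.3 Parametric Sequence Alignment

With one mismatch cost and one gap cost, $O(W^{2/3})$ scripts cover all parameter values [9]. This is tight over unbounded alphabets [10], and also over two letters, as Vinzant showed [11]. For $d$ parameters, Pachter and Sturmfels [12] obtained the upper bound $O(W^{d(d-1)/(d+1)})$. We know of no earlier matching lower bound for alignments with $d\ge3$.

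Elizalde and Woods [13] count a different object, the inference maps over all inputs of a graphical model. Like them, we use the arrangement of all hyperplanes with small integer normals. We need to realize this whole arrangement within a single pair of strings.

## 3 Learning Good Similarities from the True Edit Distance

### 3.1 A Small Set of Cost Matrices

The similarity $K_C$ is insensitive to small *relative* changes of the costs. We can therefore round them geometrically, as is usual in multiobjective optimization [14]. For $0<\alpha\le1/2$, let $\mathcal N_\alpha$ be the set of cost matrices whose nonzero entries are at most $\ln(1/\alpha)$ and have the form $(1+\alpha)^j\alpha/(2W)$ for an integer $j\ge0$.

**Lemma 1.** *We have $\ln|\mathcal N_\alpha|=O(A^2\ln\frac{\ln W}{\alpha})$. For every $C$, some $C'\in\mathcal N_\alpha$ satisfies $\|K_C-K_{C'}\|_\infty\le6\alpha$.*

### 3.2 Learning the Edit Costs: Direct Formulation

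Fix $\gamma,\tau\in(0,1]$, and let $\mathcal G(C)$ be the least $\epsilon$ for which $K_C$ is $(\epsilon,\gamma,\tau)$-good. The possible laws of a reasonable example are exactly those with density at most $1/\tau$ with respect to $P$. Setting $h(z,z')=1-\ell\ell'K_C(x,x')/\gamma$, we get
$$\mathcal G(C)=\min_{0\le\rho\le1/\tau,\ \mathbf E\rho=1}\ \mathbf E_z\big[\mathbf E_{z'}\,\rho(z')h(z,z')\big]_+.$$
Given two independent samples $(z_i)$ and $(z'_j)$ of size $n$, its empirical version is the linear program
$$\widehat{\mathcal G}(C)=\min_{0\le\rho_j\le1/\tau,\ \sum_j\rho_j=n}\ \frac1n\sum_i\Big[\frac1n\sum_j\rho_jh(z_i,z'_j)\Big]_+.$$

**Lemma 2.** *For each $C$ and $t>0$,*
$$\Pr\Big[|\widehat{\mathcal G}(C)-\mathcal G(C)|>\frac4{\gamma\tau\sqrt n}+t\Big]\le2e^{-n(\gamma\tau t)^2/4}.$$

**Theorem 1.** *Let $\eta,\delta\in(0,1)$, and let $\widehat C$ minimize $\widehat{\mathcal G}$ over $\mathcal N_{\gamma\eta/12}$. For*
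$$n=O\Big(\frac{A^2\ln\frac{2\ln W}{\gamma\eta}+\ln\frac1\delta}{(\gamma\tau\eta)^2}\Big),$$
*we have $\mathcal G(\widehat C)\le\inf_C\mathcal G(C)+\eta$ with probability at least $1-\delta$. The running time is $\big(\frac{2\ln W}{\gamma\eta}\big)^{O(A^2)}\operatorname{poly}(n,W)$.*

*Proof.* By Lemma 1, rounding changes $\mathcal G$ by at most $\eta/2$. By Lemma 2 and a union bound, $|\widehat{\mathcal G}-\mathcal G|\le\eta/4$ on all rounded matrices with probability at least $1-\delta$. This gives the inequality. Each matrix requires $n^2$ edit distance computations and one linear program. □

### 3.3 Tight Theoretical Guarantees

We now show that the double logarithm cannot be removed. Lemma 3 makes the edit distance compute formulas, and Lemma 4 uses them to store many bits in two costs. The lower bounds of Theorems 2–4 all follow from this.

Let $A\ge4$. Reserve a padding letter $\star$, and split the other letters as evenly as possible into $\Sigma_1$ and $\Sigma_2$. The entries $C_{ab}\in[0,2]$ with $a\in\Sigma_1$ and $b\in\Sigma_2$ are called *variables*. Deletions cost $0$, and all remaining operations cost $2$. A *$(\min,+)$ formula* is a binary tree of minima and sums whose leaves are variables or zero.

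**Lemma 3.** *For every $(\min,+)$ formula $\varphi$ with at most $t$ leaves, there are strings $x,y$ of length at most $3t^2$ such that*
$$\min\{e_C(x,y),2\}=\min\{\varphi(C),2\}$$
*for all values of the variables. If length $2At^2$ is allowed, the same $y$ serves for all these formulas.*

Simulating formulas by edit distance is a familiar idea in fine-grained complexity [15]. There the input of the formula is written in the strings, whereas here it is the cost matrix.

**Lemma 4.** *Let $q\ge2$ be a power of two and $\kappa=\lfloor(A-1)^2/8\rfloor\log_2q$. In each of the following cases there are cost matrices $C_k$, indexed by keys $k\in\{0,1\}^\kappa$, with the stated property. The strings are those of Lemma 3 for the given $t$.*

*(a) Fix $f\ge1$ and $t=(32f)^q$. Each De Morgan formula $F$ with at most $f$ leaves has a pair of strings whose similarity $K_{C_k}$ is at least $1/2$ if $F(k)$ is true, and at most $-1/2$ otherwise.*

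*(b) Let $t=(q+1)^3$ and $\gamma_q=1/(2(q+1)^2)$. Each coordinate $i$ has a pair of strings whose similarity $K_{C_k}$ is at least $\gamma_q$ if $k_i=1$, and at most $-\gamma_q$ otherwise.*

Recall that $N$ pairs are *$\gamma$-shattered* if there are $N$ thresholds such that every pattern of "above" and "below" is realized by some $K_C$ with margin $\gamma$. The largest such $N$ is the fat-shattering dimension $\operatorname{fat}_\gamma$. Its limit as $\gamma\to0$ is the pseudo-dimension.

**Theorem 2.** *There is an absolute constant $W_0$ such that, for $A\ge4$, $W\ge W_0$ and $0<\gamma\le1/2$,*
$$\operatorname{fat}_\gamma=\Theta\Big(A^2\ln\min\Big\{W,\frac{\ln W}\gamma\Big\}\Big).$$
*In particular, the pseudo-dimension is $\Theta(A^2\ln W)$.*

*Proof.* Suppose that $N\ge D$ pairs are $\gamma$-shattered. The $2^N$ witnesses have distinct roundings in $\mathcal N_{\gamma/7}$, so $N=O(A^2\ln\frac{\ln W}\gamma)$.

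For the other upper bound, perturb each witness so that its free entries are linearly independent over $\mathbb Q$, keeping its pattern. Pair $i$ then has a unique optimal count matrix $u_i(C)$. The sum $\sum_iu_i(C)$ determines all its terms, as for the vertices of any Minkowski sum [16]. Indeed, if $C'$ gives the same sum, then $\sum_i\langle C,u_i(C')\rangle=\sum_i\langle C,u_i(C)\rangle$, so every $u_i(C')$ is optimal for $C$.

The entries of this sum total at most $2NW$, so it takes at most $\binom{2NW+D}{D}\le(3eNW/D)^D$ values. Once it is fixed, the $N$ comparisons are affine in $C$ and produce at most $(eN/D)^D$ patterns. Hence $2^{N/D}\le3e^2W(N/D)^2$, which gives $N=O(D\ln W)$.

For the lower bound, Lemma 4(a) with $f=1$ and $q=\Theta(\ln W)$ shatters $\Omega(A^2\ln\ln W)$ pairs. Next apply Lemma 4(b) with the largest $q$ such that $\gamma_q\ge\gamma$ and $3(q+1)^6\le W$. This shatters $\Omega(A^2\ln\min\{W,1/\gamma\})$ pairs. If no such $q$ exists, this minimum is bounded and the first construction suffices. The larger of the two bounds has the required order. □

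To pass from pairs to tasks, use the common string $y$ of Lemma 3. Give it mass $1/2$ and label $+1$, and make it the only reasonable point. Then $g=K_{C_k}(\cdot,y)$ and $g(y)=1$. Spread the remaining mass arbitrarily over the strings paired with $y$ in Lemma 4, labeled by the sign of $g$. We call the result a *key task*. The similarity $K_{C_k}$ is $(0,1/2,1/2)$-good for it in case (a), and $(0,\gamma_q,1/2)$-good in case (b).

**Theorem 3.** *Let $\epsilon,\delta,\gamma,\tau\in(0,1/2]$. Consider the tasks for which some unknown $K_C$ is $(0,\gamma,\tau)$-good. A classifier of error at most $\epsilon$ can be learned with probability $1-\delta$ from*
$$m=O\Big(\frac1\epsilon\Big(A^2\ln\frac{\ln W}\gamma+\frac{\ln(2/\tau)}{\gamma^2}+\ln\frac1\delta\Big)\Big)$$
*labeled examples and $u=O(\tau^{-1}\gamma^{-2}\ln(m/\delta))$ unlabeled ones, in time $\big(\frac{\ln W}\gamma\big)^{O(A^2)}\operatorname{poly}(m,u,W)$.*

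*Conversely, suppose that $A\ge4$, that $\epsilon,\delta,\gamma,\tau$ are below a small absolute constant, and that $W\ge A^2\gamma^{-3}\ln(1/\tau)$. Then every learner needs this order of labeled examples, even if it knows the distribution of the strings and may output any classifier.*

*Proof of the upper bound.* Use the unlabeled strings as landmarks. By the Chernoff, Hoeffding and Markov inequalities, the following holds with probability at least $1-\delta/2$. At least $\tau u/2$ landmarks are reasonable, and the average of $\ell'_jK_C(x,x'_j)$ over them has margin $\gamma/2$ outside a set of examples of mass at most $\delta/(4m)$. Some $C'\in\mathcal N_{\gamma/24}$ then has margin $\gamma/4$ outside this set.

For each matrix in $\mathcal N_{\gamma/24}$, run normalized Winnow [17] on the $2u$ features $\pm K(\cdot,x'_j)$. It starts from uniform weights. After a mistake, it multiplies the weight of each feature $\phi$ by $e^{\gamma\ell\phi(x)/4}$ and renormalizes. For $C'$, the relative entropy of the target weights with respect to the current ones is initially at most $\ln(4/\tau)$. By Hoeffding's lemma, it falls by at least $\gamma^2/32$ at each mistake on a nonexceptional example.

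Weighted Majority [18] over all these copies therefore makes at most
$$M=O\big(\ln|\mathcal N_{\gamma/24}|+\gamma^{-2}\ln(2/\tau)\big)$$
mistakes on any sequence of nonexceptional examples. Littlestone's conversion [19] turns a mistake bound $M$ into error $\epsilon/2$, with probability $1-\delta/4$, using $O((M+\ln(1/\delta))/\epsilon)$ examples. Apply it to $P$ conditioned on the nonexceptional examples. The actual sample meets the exceptional set with probability at most $\delta/4$, and that set adds less than $\epsilon/2$ to the error. □

*Proof of the lower bound.* If $N\ge2$ points can be weighted and labeled arbitrarily, then $\Omega((N+\ln(1/\delta))/\epsilon)$ labels are necessary, even with known weights [20]. Putting half of the mass on points of known label only affects the constant. It therefore suffices to give three constructions.

First, key tasks from Lemma 4(a) with $f=1$ allow $q=\Theta(\ln W)$, because $A\le\sqrt W$. They give $N=\Omega(A^2\ln\ln W)$.

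Second, key tasks from Lemma 4(b), with the largest $q$ such that $\gamma_q\ge\gamma$, have length at most $A\gamma^{-3}$. They give $N=\Omega(A^2\ln(1/\gamma))$.

Third, take letters $a,b,b'$. Set $C_{bb'}=C_{b'b}=0$, $C_{ab}=\ln(4/3)$ and $C_{ab'}=\ln4$, and let all other operations cost $2$. Put mass $1/2$ uniformly on $\{b,b'\}^N$, with label $+1$. View these strings as sign vectors $\sigma$, with $b=+1$. Their mutual similarities equal $1$, and $x_i=b^{i-1}ab^{N-i}$ satisfies $K_C(x_i,\sigma)=\sigma_i/2$.

Given any labels $\ell_i$ of the $x_i$, declare $\sigma$ reasonable when $\sum_i\ell_i\sigma_i\ge2\gamma N$. By symmetry, $\ell_ig(x_i)\ge\gamma$ for every $i$. By the standard lower bound on binomial tails, the reasonable mass is at least $c_1e^{-c_2\gamma^2N}$ for absolute $c_1,c_2>0$. This allows $N=\Theta(\gamma^{-2}\ln(1/\tau))$ with $N\le W$. □

We turn to running time. A *statistical query* algorithm accesses a task by asking for expectations of $[-1,1]$-valued functions, which it receives up to a given tolerance. This model covers gradient and EM procedures that use the data through such approximate averages.

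**Theorem 4.** *There are absolute constants $c>0$ and $W_0$ with the following property. Let $A\ge4$ and $W\ge\max\{W_0,A^{\ln A}\}$. Suppose that a statistical query algorithm with tolerance $(\ln W)^{-cA^2}$ reaches error $1/8$, with probability $2/3$, on every task having a $(0,1/2,1/2)$-good edit similarity. Then it makes at least $(\ln W)^{cA^2}$ queries in the worst case.*

*Proof.* Apply Lemma 4(a) with $q=\Theta((\ln W)^{1/4})$ and $f=4\kappa^2$. Then $\kappa=\Theta(A^2\ln\ln W)$. The strings are short enough, because $\ln(2At^2)=O((\ln W)^{3/4})$. Every parity of $\kappa$ bits has a De Morgan formula with at most $f$ leaves. We obtain key tasks in which a string $x_v$, for uniform $v\in\{0,1\}^\kappa$, has label $(-1)^{\langle k,v\rangle}$.

The classical argument for parities [21] now applies. The value of a query is a term independent of $k$, plus half of the $k$-th Fourier coefficient of a function bounded by $1$. By Parseval's identity, the first term is a valid answer at tolerance $2^{-\kappa/3}$ for all but $2^{2\kappa/3}$ keys. Likewise, a given classifier has error at most $1/8$ for at most four keys. With $T$ queries and a uniform key, the success probability is thus at most $T2^{-\kappa/3}+4\cdot2^{-\kappa}$. □

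### 3.4 Discussion on Fixed Scripts

By Theorem 3, no sample size works for all lengths, even over four letters. The same capacity shows that no way of freezing the script can replace the true distance.

**Corollary 1.** *Let $A\ge4$ and $\gamma\in(0,1]$. Let $u(x,x')$ be any nonnegative matrix chosen independently of the costs, such as the count matrix of the Levenshtein script. There is a task for which some $K_C$ is $(0,1/2,1/2)$-good, but no similarity $2e^{-\langle C,u(x,x')\rangle}-1$ is $(1/32,\gamma,\tau)$-good for any $\tau>0$.*

*Proof.* Take the $2^N$ key tasks of Lemma 4(a) with $f=1$, giving mass $1/(2N)$ to each of the $N=\kappa$ strings. Let $N\to\infty$. If a fixed-script similarity is $(1/32,\gamma,\tau)$-good, then $\ell g(x)>\gamma/2$ on all but $N/8$ of these strings.

Approximate $g$ within $\gamma/8$ on all of them by an average over $O(\gamma^{-2}\ln N)$ signed landmarks, and round the similarities to multiples of $\gamma/8$. The resulting classifier makes at most $N/8$ errors. The rounded similarities are determined by $O(N^2/\gamma)$ affine comparisons in $C$, so they have $(N/\gamma)^{O(A^2)}$ possible values. There are thus only $2^{o(N)}$ such classifiers, too few to be within distance $N/8$ of all $2^N$ labelings. □

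## 4 Counting the Optimal Edit Scripts

Fix an alphabet with $A\ge2$. Let $C^0$ be the Levenshtein matrix, in which every operation costs $1$. Define the *scores*
$$s_{ab}(C)=C_{a\varnothing}+C_{\varnothing b}-C_{ab},\qquad a,b\in\Sigma.$$
If $m_{ab}(\pi)$ counts the letters $a$ that $\pi$ aligns with a letter $b$, then
$$\langle C,\#(\pi)\rangle=\sum_iC_{x_i\varnothing}+\sum_jC_{\varnothing x'_j}-\langle s(C),m(\pi)\rangle.\tag{1}$$
Only the scores therefore affect which script is optimal.

**Definition 3.** *A cost model is a linear space $\mathcal L$ of zero-diagonal matrices that has a rational basis and contains $C^0$. Its number of parameters is $d=\dim s(\mathcal L)$. We write $\nu(x,x')$ for the least size of a set of scripts containing an optimal one for every cost matrix in $\mathcal L$.*

Unrestricted costs have $d=A^2$, and symmetric costs have $d=A(A+1)/2$. The DNA model with transition, transversion and gap costs has $d=3$. For $d=1$, a single script suffices.

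Call $C$ *near-unit* if all operations cost between $0.99$ and $1.01$. The next two lemmas build one switch and then add many switches together.

**Lemma 5.** *Every neighborhood of $C^0$ contains a nonempty convex set $\mathcal O$ of near-unit matrices, open in $\mathcal L$, with the following property. For every integer $r\ge1$, there are strings $x_0$ and $y_u$ of length $O(r)$, where $u$ ranges over the integer $A\times A$ matrices with entries in $[-r,r]$, such that*
$$e_C(x_0,y_u)-\min\{0,\langle u,s(C)\rangle\}$$
*is linear in $C$ on $\mathcal O$.*

**Lemma 6.** *Let $x_0,y_1,\dots,y_G$ have length at most $E\ge1$. There is a string $Z$ of length $O(E)$ such that, for every near-unit $C$,*
$$e_C\big((x_0Z)^{G-1}x_0,\ y_1Zy_2Z\cdots Zy_G\big)=\sum_{i=1}^Ge_C(x_0,y_i).$$

We also use three published results, for fixed $d\ge2$.

1. A full-dimensional lattice polytope of volume $V$ in $\mathbb R^d$ has $O(V^{(d-1)/(d+1)})$ vertices [22].
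2. The integer vectors of Euclidean norm at most $r$ span $\Theta(r^{d(d-1)})$ distinct linear hyperplanes [23].
3. A real hyperplane arrangement has at least as many regions as flats. This follows from Zaslavsky's formula [24], in which each flat contributes a positive integer.

**Theorem 5.** *For every fixed alphabet with $A\ge2$ and every fixed cost model with $d\ge2$ parameters,*
$$\max_{|x|,|x'|\le W}\nu(x,x')=\Theta\big(W^{d(d-1)/(d+1)}\big).$$
*The lower bound already holds for the costs in any fixed neighborhood of $C^0$.*

*Proof.* Choose rational matrices $C^1,\dots,C^d\in\mathcal O$ whose scores $s^1,\dots,s^d$ form a basis of $s(\mathcal L)$.

The upper bound is that of [12]. After clearing denominators, the points $(\langle s^j,m(\pi)\rangle)_{j\le d}$ are integer vectors of norm $O(W)$. By (1), one script per vertex of their convex hull suffices. Result 1 bounds the number of vertices, after an injective coordinate projection if the hull has lower dimension.

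For the lower bound, choose integer matrices $u^1,\dots,u^d$ and $\Delta>0$ such that $\langle u^i,s^j\rangle$ equals $\Delta$ if $i=j$ and $0$ otherwise. For each nonzero $n\in\mathbb Z^d$ with $\|n\|\le r$, Lemma 5 gives a string for $u=\sum_in_iu^i$. Join these $O(r^d)$ strings by Lemma 6. We obtain a pair $(x,x')$ of length $O(r^{d+1})$. For every convex combination $C=\sum_jp_jC^j$,
$$e_C(x,x')=(\text{a linear function of }p)+\Delta\sum_{0<\|n\|\le r}\min\{0,\langle n,p\rangle\}.\tag{2}$$

By result 2, the hyperplanes $n^\perp$ have $\Omega(r^{d(d-1)})$ one-dimensional flats. By result 3, they have at least as many regions. The arrangement contains the coordinate hyperplanes and is invariant under sign changes. Hence a fraction $2^{-d}$ of its regions lie in the positive orthant and meet the simplex of coefficients $p$.

Pick a point of the simplex in each such region. If one script were optimal at two of these points, concavity would make $e_C(x,x')$ affine on the segment between them. This contradicts (2), because the segment crosses a hyperplane. Thus $\nu(x,x')=\Omega(r^{d(d-1)})$, and we take $r=\Theta(W^{1/(d+1)})$. □

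For example, the answer is $\Theta(W^{3/2})$ for the three-parameter DNA model and $\Theta(W^{12/5})$ for unrestricted binary costs.

## 5 Conclusion and Future Work

Letting the script follow the costs produces as many optimal scripts as the lattice polytope bound permits. Very little of this complexity survives a margin, since the length then affects the number of labels only through $\ln\ln W$. For a fixed alphabet, the original goodness criterion can consequently be optimized without relaxation.

Several questions remain. The lower bounds of Section 3 use asymmetric costs, and they do not determine the answer for metric costs. We do not claim that Theorem 1 is optimal in $\gamma$, $\tau$ and $\eta$. Theorem 4 is restricted to statistical queries. Finally, Theorem 5 concerns the worst case and says nothing about random strings.

## A Appendices

### A.1 Proof of Lemma 1

An entry takes at most $2+\frac2\alpha\ln(2W/\alpha^2)$ values, which gives the size bound. We round in three steps, each of which changes $e^{-e_C}$ by at most $\alpha$.

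1. Cap the entries at $\ln(1/\alpha)$. This preserves $\min\{e_C,\ln(1/\alpha)\}$.
2. Replace the entries below $\alpha/(2W)$ by zero. A script has at most $2W$ operations, so $e_C$ falls by at most $\alpha$.
3. Round the other entries down to the grid. If the new distance is $v$, the old one lies in $[v,(1+\alpha)v]$, and $e^{-v}-e^{-(1+\alpha)v}\le\alpha ve^{-v}\le\alpha$. □

### A.2 Proof of Lemma 2

Note that $|h|\le2/\gamma$. Take an optimal $\rho$ for $\mathcal G$ and set $\rho_j=\rho(z'_j)$. Each inner average differs from its mean by at most $2/(\gamma\tau\sqrt n)$ in expectation. The $\rho_j$ can be made feasible by an average change of $|\frac1n\sum_j\rho_j-1|$, whose expectation is at most $1/(\tau\sqrt n)$. Hence $\mathbf E\widehat{\mathcal G}\le\mathcal G+4/(\gamma\tau\sqrt n)$.

Since $P$ has finite support, linear programming duality gives
$$\mathcal G=\max_{0\le\beta\le1,\ \mu\in\mathbb R}\Big\{\mu-\frac1\tau\,\mathbf E_{z'}\big[\mu-\mathbf E_z\,\beta(z)h(z,z')\big]_+\Big\},$$
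and similarly for $\widehat{\mathcal G}$. Using an optimal $(\beta,\mu)$ in the empirical dual gives $\mathbf E\widehat{\mathcal G}\ge\mathcal G-2/(\gamma\tau\sqrt n)$.

Finally, replacing one of the $2n$ examples changes $\widehat{\mathcal G}$ by at most $2/(\gamma\tau n)$. McDiarmid's inequality [25] completes the proof. □

### A.3 Proof of Lemma 3

*From formulas to tables.* The *value* of a table is the least total of one entry per column, where the chosen row numbers are nondecreasing from left to right. We represent a formula with $t$ leaves by a $t\times t$ table in which each column contains only zeros and copies of one variable.

A leaf is a $1\times1$ table. Given tables $T_1$ and $T_2$, put $T_1$ in the first rows and columns, and $T_2$ in the last rows and columns.

- For their sum, fill the remaining cells by repeating the last row of $T_1$ and the first row of $T_2$. The two minimizations are then independent.
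- For their minimum, fill the remaining cells with zeros. A path that is still in the rows of $T_1$ at its last column pays at least the value of $T_1$. Every other path stays in the rows of $T_2$ afterwards and pays at least the value of $T_2$. Both values are attainable.

Adding zero leaves, we may assume that there are exactly $t$ leaves.

*From tables to strings.* Number the rows $0,\dots,t-1$. If column $j$ has variable $C_{ab}$, set $b_j=b$. Let $a_{h,j}$ be $a$ if row $h$ contains the variable, and $b$ if it contains zero. A zero column may use any $b\in\Sigma_2$. Define
$$x=\Big(\prod_j a_{0,j}\star a_{1,j}\star\cdots a_{t-1,j}\star\Big)\star^{t-1},\qquad y=\prod_jb_j\star^t.$$

A script of cost below $2$ has no insertion and no substitution involving $\star$. It therefore deletes exactly $t-1$ stars and aligns each $b_j$ with some $a_{h,j'}$. The number of stars deleted before this step is $(j'-j)t+h$, and it lies in $[0,t-1]$. Hence $j'=j$, and the rows $h$ are nondecreasing. Conversely, each nondecreasing choice of rows is realized by a script whose cost is the total of the chosen entries.

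The lengths are at most $3t^2$. To make $y$ independent of $\varphi$, add zero columns so that $b_1,b_2,\dots$ runs $t$ times through $\Sigma_2$ in a fixed order. The lengths are then at most $2At^2$. □

### A.4 Proof of Lemma 4

Form $\lfloor(A-1)^2/8\rfloor$ disjoint pairs $(p,p')$ of variables. Each pair stores an index $i\in\{1,\dots,q\}$, that is, $\log_2q$ bits of the key. We give linear forms $L_1,\dots,L_q$ with positive integer coefficients, among which only $L_i$ is small. A literal is represented by the minimum of the $L_j$ over the indices $j$ that satisfy it.

(a) Let $\Gamma=16f$, $p=\Gamma^{-i}$ and $p'=\Gamma^{i-q-1}$. Then
$$L_j=2\Gamma^{j-1}p+2\Gamma^{q-j}p'=\frac2\Gamma\big(\Gamma^{j-i}+\Gamma^{i-j}\big).$$
This equals $1/(4f)$ if $j=i$, and is at least $2$ otherwise. Replace OR by minimum and AND by sum. A true formula has value at most $1/4$, and a false one has value at least $2$. There are at most $4fq\Gamma^{q-1}\le(32f)^q$ leaves. Apply Lemma 3, noting that $2e^{-1/4}-1>1/2$ and $2e^{-2}-1<-1/2$.

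(b) Let $Q=q+1$ and $\theta=(\ln2)/(1+2/Q^2)>1/2$. Set $p=\theta/(Qi)$ and $p'=\theta/(Q(Q-i))$. Then
$$L_j=j^2p+(Q-j)^2p'=\theta\Big(1+\frac{(j-i)^2}{i(Q-i)}\Big).$$
Thus $L_i\le\ln2-Q^{-2}$, while $L_j\ge\theta(1+4/Q^2)\ge\ln2+Q^{-2}$ for $j\ne i$. A literal uses at most $Q^3$ leaves. By Lemma 3, the similarity has the required sign and absolute value at least $1/(2Q^2)$. □

### A.5 Lemma 7

The remaining proofs use a standard cancellation property.

**Lemma 7.** *If $C$ is near-unit, then $e_C(wxw',wyw')=e_C(x,y)$ for all strings $w,w',x,y$.*

*Proof.* Consider a common first letter $a$ whose two copies are not matched together. If neither copy is aligned, matching them lowers the cost. If the source copy is aligned with a later letter $b$, then the target copy is inserted. Matching the copies and inserting $b$ costs no more, since $C_{\varnothing b}\le C_{\varnothing a}+C_{ab}$. The other case, and the case of last letters, are symmetric. □

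### A.6 Proof of Lemma 5

*Construction.* Write $\Sigma=\{0,\dots,A-1\}$ and let $B=2000A^2$. A *marker* is a word $10^k1$ with $k\ge2$ even. Let $w=S_0S_1\cdots S_A$, where each $S_i$ consists of $B+1$ markers and no marker is used twice. The length $\lambda=|w|$ is even and at least $100B$. At least half of the letters of $w$ are zeros.

Call the junction of $S_a$ and $S_{a+1}$ *slot $a$*. Obtain $U$ from $w$ by putting the letter $a$ in slot $a$, for every $a$. Obtain $Y_{ab}$ from $w$ by putting $b$ in slot $a$ only.

Let $v$ be an integer matrix with entries in $[-r',r']$, and let $M=\lambda+r'A^2$. Set
$$x_0=0^{\lambda/2}X_1\cdots X_{2M},\qquad y=T_1\cdots T_{2M}\,0^{\lambda/2}.$$
The *block* $X_j$ is $U$ for odd $j$ and $w$ for even $j$. The first $\lambda$ and the last $\lambda$ *pieces* $T_j$ equal $w$. The other pieces form $r'$ rounds, each containing one couple of pieces for every $(a,b)\in\Sigma^2$. In round $i$, this couple is
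$$(Y_{ab},w),\quad(w,w)\quad\text{or}\quad(w,Y_{ab}),$$
according to whether $\lfloor iv_{ab}/r'\rfloor-\lfloor(i-1)v_{ab}/r'\rfloor$ is $1$, $0$ or $-1$. We call the final zeros of $y$ its *tail*. Every marker used occurs in $x_0$ exactly once per block, and nowhere else.

*Two competing scripts.* Fix a near-unit $C$ with scores $s$. Let $c_j(o)$ be the cost of aligning $T_j$, slot by slot, with a block whose index has the parity of $j+o$. Then $0\le c_j(o)\le A^2$.

The three kinds of couple contribute $s_{ab}$, $0$ and $-s_{ab}$ to $\sum_j(c_j(-1)-c_j(0))$, so this sum equals $\langle v,s\rangle$. Moreover, a partial sum containing exactly $i$ complete rounds is within $2\|s\|_1+A^2\le6A^2$ of $(i/r')\langle v,s\rangle$. Put $\sigma=0$ if $\langle v,s\rangle\ge0$, and $\sigma=-1$ otherwise. For every interval $I$ and every integer $o$, we get
$$\sum_{j\in I}c_j(o)\ge\sum_{j\in I}c_j(\sigma)-12A^2.\tag{3}$$

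For $o\in\{0,-1\}$, we can align $T_j$ with $X_{j+o}$ and use $\lambda/2$ operations at each end. For $o=-1$, this uses that $0^{\lambda/2}$ is a subsequence of $w$. Hence
$$e_C(x_0,y)\le\sum_jc_j(\sigma)+1.01\lambda.\tag{4}$$

*Anchors.* Consider an optimal script. Charge each substitution or insertion to the letter it writes. Charge each deletion to the next letter written, or to the tail if there is none. A piece is *light* if it receives at most $B$ charges, and *heavy* otherwise.

In a light piece $T_j$, each $S_i$ has an uncharged marker. Choose one in each $S_i$ and call it an *anchor*. It is matched with the same marker in some block $X_{j+o}$, and we call $o$ its *offset*.

The *drift* is the number of letters read minus the number written, not counting letters in slots. It is zero at both ends of the script, and equals $(o+\frac12)\lambda$ at an anchor of offset $o$. While writing a piece or the tail with $k$ charges, the script reads at most $\lambda+1+k$ letters. The total movement of the drift during this time is therefore at most
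$$k+1+A(3+k/\lambda)\le1.01\max\{k,B\}.\tag{5}$$
It follows that all anchors in a run of consecutive light pieces have the same offset. By Lemma 7, a light piece $T_j$ of offset $o$ costs at least $c_j(o)$ between its first and last anchors.

*The offset never changes.* Let $k$ now be the total charge of the heavy pieces and the tail. There are $H\le k/B$ heavy pieces and at most $H+1$ runs of light pieces. Applying (3) to each run, we find that the script costs at least
$$\sum_jc_j(\sigma)+0.99k-13A^2H-12A^2\ \ge\ \sum_jc_j(\sigma)+0.98k-12A^2.$$
Comparison with (4) gives $k\le1.1\lambda$. In particular $H<\lambda$, so there are light pieces among the first $\lambda$ and among the last $\lambda$.

The drift moves by at least $\lambda/2$ before the first anchor, and again after the last one. A change of offset between consecutive anchors would require a further movement of at least $\lambda$. A common offset outside $\{0,-1\}$ would require at least $3\lambda$ at the two ends.

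In either case, the movement totals at least $2\lambda$ and takes place within the heavy pieces, the tail and at most four light pieces. By (5), it is at most $1.01(k+5B)<2\lambda$, a contradiction. All anchors therefore share one offset $o\in\{0,-1\}$.

*The exact cost.* Replace the script between its first and last anchors by the slot-by-slot alignment. This does not increase the cost, because light pieces cost at least $c_j(o)$ and heavy ones cost more than $A^2$. Consequently,
$$e_C(x_0,y)=\min_{o\in\{0,-1\}}\Big\{E_o(C)+\sum_{j=\lambda+1}^{2M-\lambda}c_j(o)\Big\},$$
where $E_o$ is the edit distance of the two remaining prefixes plus that of the two remaining suffixes. These prefixes and suffixes do not depend on $v$ or $r'$.

Only finitely many scripts compete in $E_0$ and $E_{-1}$. We can thus choose $\mathcal O$, inside the prescribed neighborhood, so that each of these four distances is attained by a single script throughout $\mathcal O$. The end parts contain the same letters in total for both offsets, since $X_\lambda=X_{2M-\lambda}=w$. By (1), $E_{-1}-E_0=\langle v_0,s\rangle$ on $\mathcal O$, for a fixed integer matrix $v_0$.

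On $\mathcal O$, the distance is therefore a linear function plus $\min\{0,\langle v+v_0,s\rangle\}$. Take $v=u-v_0$ and $r'=r+\|v_0\|_\infty$. The string $x_0$ does not depend on $u$, and all lengths are $O(r)$. □

### A.7 Proof of Lemma 6

We need a separator that cannot be aligned cheaply with a shifted copy of itself. This is close to having a large self-edit distance in the sense of [26]. Let $n=\max\{n_0,1000E\}$, where $n_0$ is a large absolute constant.

*Choice of $Z$.* A script *ties* a target copy of $Z$ if it matches one of its letters with the letter at the same position of a source copy of $Z$. Call $Z\in\{0,1\}^n$ *bad* if some script with at most $n/100$ operations turns a factor of $(x_0Z)^\infty$ into $Z$ without tying it.

The *shape* of such a script consists of its starting position modulo $|x_0Z|$ and its sequence of step types. There are at most $1.01n$ steps, and all but $n/100$ of them are matches. For large $n$, there are therefore at most $2^{n/5}$ shapes.

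A shape forces at least $0.99n$ positions of $Z$ to equal either a known letter of $x_0$ or a different position of $Z$. This leaves at most $0.51n$ free bits. At most $2^{0.71n}$ strings are bad, so we can choose $Z$ not bad.

*Additivity.* The inequality "$\le$" is clear. For the converse, take any script for the long pair. Cut it once in each tied copy of $Z$, just after a tying match. Consider a resulting part that writes $k$ of the strings $y_i$. We show that it costs at least the sum of the corresponding $e_C(x_0,y_i)$, each of which is at most $1.01E$.

If $k\ge2$, the part writes $k-1$ untied copies of $Z$. Its cost is at least $0.99(k-1)n/100\ge2kE$.

If $k=1$, it writes $Z''y_iZ'$ for a suffix $Z''$ and a prefix $Z'$ of $Z$, possibly empty. If it reads $Z''x_0Z'$, Lemma 7 gives the claim. Otherwise, the length it reads differs from $|Z''x_0Z'|$ by a nonzero multiple of $|x_0Z|$, and its cost is at least $0.99(n-E)$. Summing over the parts proves the lemma. □
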